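# A Short Proof of the Consistency of the MAMSE-Weighted Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted likelihood lets samples from several populations contribute to the inference about one of them. Plante (2009) established the strong consistency of the maximum weighted likelihood estimate under the minimum averaged mean squared error (MAMSE) weights. We give a much shorter proof. Every accumulation point of the weights reproduces the target distribution, so the weighted strong law of large numbers follows from the ordinary one by linearity. No continuity in the observation is required of the model. We also make explicit an integrability condition that the original proof uses but does not list, and we show that the theorem is false without it.

MSC: primary 62F12, secondary 62G20.

Keywords: Weighted Likelihood, MAMSE Weights, Strong Consistency, Strong Law of Large Numbers, Borrowing Strength.

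## 1 Introduction

The weighted likelihood of Hu & Zidek (2002) estimates a parameter of one population with the help of data from other populations, which need not be modeled. Each sample enters the likelihood through an exponent that reflects its relevance. When the exponents are computed from the data, the log-likelihood is no longer a sum of independent terms, and classical consistency theorems do not apply directly.

Wang et al. (2004) handle adaptive weights that concentrate quickly enough on the target population. The MAMSE weights of Plante (2008) need not concentrate in this way. Nevertheless, Plante (2009) shows that they yield a strongly consistent maximum weighted likelihood estimate (MWLE). His argument, which originates in Plante (2007), is the only proof that we know of.

That argument has three stages. First, estimates on order statistics turn an integrated bound into uniform convergence of the weighted empirical distribution function. Second, a weighted strong law is obtained by truncating the integrand, removing neighborhoods of its discontinuities, approximating it by step functions and controlling five error terms. Third, this law is inserted in the covering argument of Wald (1949). The second stage imposes a continuity assumption on the model, and two more lemmas are devoted to checking it.

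In this paper, we replace the first two stages by a compactness argument on the weights. Along any subsequence where the weights converge, a weighted average is a combination of finitely many ordinary averages with convergent coefficients. Only the limiting mixture remains to be identified, and monotonicity suffices for that.

The closest earlier result is Corollary 5.1 of Plante (2009), which describes the accumulation points of the weights. It appears there after the consistency theorem and plays no part in its proof. Our contribution is to prove such a statement first, directly and with bounded samples allowed, and to derive the rest from it. The covering argument remains Wald's. We prove it in full in its customary compactified form; see Kiefer & Wolfowitz (1956), van der Vaart (1998, Theorem 5.14) and Chen (2017).

Section 2 fixes the notation. Section 3 gives the weighted strong law, and Section 4 deduces the consistency of the MWLE. Section 5 shows that Wald's integrability condition cannot be imposed on the target population alone.

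## 2 The Weighted Likelihood and the MAMSE Weights

For $i=1,\ldots,m$ and $j\in\mathbb N$, let the $X_{ij}$ be independent real random variables, where $X_{ij}$ has a continuous distribution function $F_i$. The target is $F_1$. At stage $k$, the first $n_{ik}\ge1$ variables of Population $i$ are available, and $\hat F_{ik}$ denotes their empirical distribution function (EDF).

Each $n_{ik}$ is nondecreasing in $k$, and $n_{1k}\to\infty$. We call Population $i$ *growing* if $n_{ik}\to\infty$; otherwise its sample eventually stops changing. No relation between the sample sizes is assumed.

The MAMSE weights $\boldsymbol\mu_k=[\mu_{1k},\ldots,\mu_{mk}]^{\mathsf T}$ minimize

$$P_k(\boldsymbol\lambda)=\int\left[\Big\{\hat F_{1k}-\sum_{i=1}^m\lambda_i\hat F_{ik}\Big\}^2+\sum_{i=1}^m\frac{\lambda_i^2}{n_{ik}}\hat F_{ik}(1-\hat F_{ik})\right]\mathrm d\hat F_{1k}\tag{1}$$

over the compact simplex $\{\boldsymbol\lambda:\lambda_i\ge0,\ \sum_i\lambda_i=1\}$. A preprocessing step forces $\lambda_i=0$ when the range of sample $i$ misses that of sample 1. Equation (1) of Plante (2009) displays $\lambda_i$ in the variance term, whereas his proofs use $\lambda_i^2$. Everything below holds for both versions.

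Write $\hat G_k=\sum_i\mu_{ik}\hat F_{ik}$. The vector $[1,0,\ldots,0]^{\mathsf T}$ is always feasible, and $u(1-u)\le1/4$, so

$$\int(\hat G_k-\hat F_{1k})^2\,\mathrm d\hat F_{1k}\le P_k(\boldsymbol\mu_k)\le P_k\big([1,0,\ldots,0]^{\mathsf T}\big)\le\frac1{4n_{1k}}.\tag{2}$$

This comparison is also Plante's starting point. It is the only consequence of the minimization that our consistency proof uses.

Given a model $f(x|\theta)$, $\theta\in\Theta$, for Population 1, an MWLE is a maximizer of

$$L_k(\theta)=\prod_{i=1}^m\prod_{j=1}^{n_{ik}}f(X_{ij}|\theta)^{\mu_{ik}n_{1k}/n_{ik}},$$

where a factor with exponent zero equals 1.

## 3 Asymptotic Properties

This section contains all the probabilistic work. Its results are proved in the Appendix.

Let $H_i=F_i$ if Population $i$ is growing, and otherwise let $H_i$ be the EDF of its final sample. By the Glivenko–Cantelli theorem, the event

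$$\Omega_0=\Big\{\sup_x|\hat F_{ik}(x)-H_i(x)|\to0\ \text{ for } i=1,\ldots,m\Big\}$$

has probability 1.

**Lemma 3.1.** *On $\Omega_0$, every accumulation point $\boldsymbol\lambda$ of the sequence $\boldsymbol\mu_k$ satisfies $\sum_i\lambda_iH_i=F_1$.*

Call a Borel function $g:\mathbb R\to[-\infty,\infty]$ *admissible* if it is $F_i$-integrable for each growing population and finite $F_i$-almost everywhere for each of the others.

**Theorem 3.1.** *If $g$ is admissible, then $\int g\,\mathrm d\hat G_k\to\int g\,\mathrm dF_1$ almost surely.*

This is Theorem 3.2 of Plante (2009) without the requirement that $g$ have finitely many discontinuities. His Theorem 3.1 and Corollary 5.1 are not needed below, but both follow at once.

**Corollary 3.1.** *Almost surely, $\sup_x|\hat G_k(x)-F_1(x)|\to0$, and every accumulation point $\boldsymbol\lambda$ of $\boldsymbol\mu_k$ satisfies $\sum_i\lambda_iF_i=F_1$.*

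## 4 Consistency of the MWLE

### 4.1 Assumptions

Let $\Theta\subset\mathbb R^d$. We view $\bar\Theta=\Theta\cup\{\infty\}$ as a subset of the one-point compactification of $\mathbb R^d$ and set $f(x|\infty)=0$. For $s\in\mathbb N$, consider the neighborhoods

$$B_s(\theta)=\{\theta'\in\Theta:|\theta'-\theta|\le1/s\}\quad(\theta\in\Theta),\qquad B_s(\infty)=\{\theta'\in\Theta:|\theta'|>s\}\cup\{\infty\},$$

and the envelopes $f_s(x,\theta)=\sup_{\theta'\in B_s(\theta)}f(x|\theta')$. In Wald's notation, these envelopes are $f(x,\theta,1/s)$ and $\phi(x,s)$. We write $\log^+u=\log\max(u,1)$.

**Assumption 1.** The set $\Theta$ is closed, and $f(\cdot|\theta)$ is a Lebesgue probability density for each $\theta\in\Theta$. Exactly one parameter value, $\theta_0$, gives the distribution $F_1$.

**Assumption 2.** For each $\theta\in\bar\Theta$, the function $f(x|\cdot)$ is continuous at $\theta$ for $F_1$-almost every $x$.

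**Assumption 3.** The function $\log f(\cdot|\theta_0)$ is $F_i$-integrable for every $i$.

**Assumption 4.** Each envelope $f_s(\cdot,\theta)$ is Borel and is finite $F_i$-almost everywhere for every $i$.

**Assumption 5.** For each $\theta\in\bar\Theta\setminus\{\theta_0\}$ and each growing Population $i$, we have $\int\log^+f_s(x,\theta)\,\mathrm dF_i(x)<\infty$ when $s$ is large enough.

The first four assumptions follow from those of Plante (2009). Our Assumption 1 collects his 1, 4 and 7, our 2 follows from his 3 and 5, and our 3 is his 6. Our 4 is weaker than his 8 and 9, which require the envelopes to be continuous outside a finite set.

Assumption 5 calls for a comment. Plante's Assumption 2 states it for $i=1$ only. However, his proof applies his Theorem 3.2 to the logarithms of the envelopes, and that theorem requires integrability under every growing population. Assumption 5 is therefore already in use there, and Section 5 shows that the conclusion fails if only the case $i=1$ is kept. The assumption holds automatically when the densities are uniformly bounded.

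Assumptions 1 to 5 are in force for the rest of Section 4.

### 4.2 Wald's Lemma

By Assumption 3, the set $\mathcal X=\{x:0<f(x|\theta_0)<\infty\}$ has probability 1 under every $F_i$, so it almost surely contains all the data. The next statement combines the three lemmas of Wald (1949) and is proved in the Appendix.

**Lemma 4.1.** *For each $\theta\in\bar\Theta\setminus\{\theta_0\}$, there are a neighborhood $B$ of $\theta$ and an admissible function $g$ such that $\int g\,\mathrm dF_1<0$ and*

$$\frac{f(x|\theta')}{f(x|\theta_0)}\le e^{g(x)}\qquad\text{for all }\theta'\in B\text{ and }x\in\mathcal X.$$

### 4.3 Main Result

The following statements correspond to Theorems 4.1 and 4.2 and Corollary 4.1 of Plante (2009).

**Theorem 4.1.** *If $\mathcal T\subset\Theta$ is closed and $\theta_0\notin\mathcal T$, there is a constant $\delta>0$ such that, almost surely,*

$$\frac{\sup_{\theta\in\mathcal T}L_k(\theta)}{L_k(\theta_0)}\le e^{-\delta n_{1k}}\qquad\text{for all large }k.$$

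*In particular, this ratio tends to 0 almost surely.*

*Proof of Theorem 4.1.* The compact set $\mathcal T\cup\{\infty\}$ is covered by finitely many of the neighborhoods from Lemma 4.1. Let $g_1,\ldots,g_h$ be the associated functions, and choose $\delta>0$ with $\int g_r\,\mathrm dF_1<-\delta$ for all $r$. Multiplying the bounds of the lemma over the data, with their exponents, gives almost surely

$$\frac{\sup_{\theta\in\mathcal T}L_k(\theta)}{L_k(\theta_0)}\le\max_{1\le r\le h}\exp\Big(n_{1k}\int g_r\,\mathrm d\hat G_k\Big).$$

By Theorem 3.1, these $h$ integrals are almost surely below $-\delta$ for all large $k$. □

**Theorem 4.2.** *Let $c>0$, and let $\hat\theta_k$ be $\Theta$-valued estimates with $L_k(\hat\theta_k)\ge c\,L_k(\theta_0)$ for all $k$. Then $\hat\theta_k\to\theta_0$ almost surely.*

*Proof of Theorem 4.2.* Apply Theorem 4.1 to the countably many sets $\mathcal T_q=\{\theta\in\Theta:|\theta-\theta_0|\ge1/q\}$, $q\in\mathbb N$. Almost surely, for every $q$, the ratio in that theorem is eventually below $c$, which forces $\hat\theta_k\notin\mathcal T_q$. □

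**Corollary 4.1.** *Any sequence of MWLEs converges to $\theta_0$ almost surely.*

*Proof of Corollary 4.1.* Take $c=1$ in Theorem 4.2. □

## 5 Role of the Integrability Assumption

One might expect a population that differs from the target to need no integrability condition, because its weight can vanish in the limit. In the following example, the weight remains at least of order $1/n_{1k}$, and this lets a single extreme observation dominate the likelihood.

Take $m=2$, $n_{1k}=k$, $n_{2k}=4k$ and

$$f(x|\theta)=\theta x^{\theta-1}\,\mathbb 1(0<x<1),\qquad\Theta=[1/2,\infty),\qquad\theta_0=1.$$

Population 1 is then uniform on $(0,1)$. Let $X_{2j}=\exp(-U_j^{-3})$, where the $U_j$ are uniform on $(0,1)$, independent of each other and of the first sample.

**Theorem 5.1.** *This example satisfies Assumptions 1 to 4, and Assumption 5 for $i=1$. It also satisfies all nine assumptions listed by Plante (2009). Yet, almost surely, the MWLE equals $1/2$ for all large $k$.*

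The proof is in the Appendix. Nothing in Sections 3 and 4 depends on it.

## 6 Conclusion

The strong consistency of the MWLE follows from inequality (2), the compactness of the simplex and Wald's covering argument. The only limit theorems needed are the ordinary strong law, the Glivenko–Cantelli theorem and monotone convergence.

The order-statistic estimates and the step-function approximation of the original proof are no longer required. Neither are its continuity assumption on the envelopes and the two lemmas that support it. The original estimates retain a separate interest, since they give a rate for $\hat G_k-\hat F_{1k}$ that compactness does not provide.

Finally, our proof uses (2) only to know that its left side tends to zero. Sections 3 and 4 thus apply to any data-based weights in the simplex for which this happens almost surely.

## A Proofs

*Proof of Lemma 3.1.* Fix an outcome in $\Omega_0$ and a subsequence along which $\boldsymbol\mu_k\to\boldsymbol\lambda$. Along it, $\hat G_k\to H=\sum_i\lambda_iH_i$ uniformly.

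Take $a<b$ with $F_1(a)<F_1(b)$, and let $x_k$ minimize the step function $|\hat G_k-\hat F_{1k}|$ on $(a,b]$. By (2),

$$\{\hat G_k(x_k)-\hat F_{1k}(x_k)\}^2\,\{\hat F_{1k}(b)-\hat F_{1k}(a)\}\to0.$$

The second factor has a positive limit, so the first tends to 0. By monotonicity,

$$\hat G_k(a)-\hat F_{1k}(b)\le\hat G_k(x_k)-\hat F_{1k}(x_k)\le\hat G_k(b)-\hat F_{1k}(a).$$

Passing to the limit along the subsequence gives

$$H(a)\le F_1(b)\qquad\text{and}\qquad H(b)\ge F_1(a).\tag{3}$$

Being continuous, $F_1$ takes every value in $(0,1)$. For fixed $a$ with $F_1(a)<1$, we may therefore let $F_1(b)$ decrease to $F_1(a)$ in (3). This gives $H(a)\le F_1(a)$, which is trivial when $F_1(a)=1$. Likewise, for fixed $b$ with $F_1(b)>0$, letting $F_1(a)$ increase to $F_1(b)$ gives $H(b)\ge F_1(b)$, which is trivial when $F_1(b)=0$. Hence $H=F_1$. □

*Proof of Theorem 3.1.* Almost surely, $\int g\,\mathrm d\hat F_{ik}$ converges to the finite number $\int g\,\mathrm dH_i$ for every $i$. For a growing population, this is the ordinary strong law; for the others, the sequence is eventually constant. Fix such an outcome in $\Omega_0$.

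By compactness, every subsequence has a further subsequence along which $\boldsymbol\mu_k$ converges, say to $\boldsymbol\lambda$. Along it, Lemma 3.1 gives

$$\int g\,\mathrm d\hat G_k=\sum_{i=1}^m\mu_{ik}\int g\,\mathrm d\hat F_{ik}\;\longrightarrow\;\sum_{i=1}^m\lambda_i\int g\,\mathrm dH_i=\int g\,\mathrm dF_1.$$

The limit does not depend on the subsequence, so the whole sequence converges to it. □

*Proof of Corollary 3.1.* On $\Omega_0$, every subsequence has a further subsequence along which $\boldsymbol\mu_k$ tends to some $\boldsymbol\lambda$, and then $\hat G_k\to\sum_i\lambda_iH_i=F_1$ uniformly. This proves the first claim. If Population $i$ is not growing, $H_i$ has a jump while $F_1$ has none, so $\lambda_i=0$ at every accumulation point. Thus $\sum_i\lambda_iF_i=\sum_i\lambda_iH_i=F_1$. □

*Proof of Lemma 4.1.* We define all functions on $\mathcal X$ and set them to 0 elsewhere. Let $R(x)=f(x|\theta)/f(x|\theta_0)$, so that $\int R\,\mathrm dF_1\le1$. We cannot have $R=1$ almost everywhere under $F_1$, because $f(\cdot|\theta)$ would then be a density of $F_1$. Since $\log R\le R-1$, with strict inequality unless $R=1$,

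$$-\infty\le\int\log R\,\mathrm dF_1<0.$$

Now let

$$g_s(x)=\max\left\{-s,\ \log\frac{f_s(x,\theta)}{f(x|\theta_0)}\right\}.$$

We have $-s\le g_s(x)\le\log^+f_s(x,\theta)+|\log f(x|\theta_0)|$, so $g_s$ is admissible for large $s$ by Assumptions 3 to 5. By Assumption 2, $g_s$ decreases to $\log R$ almost everywhere under $F_1$. Monotone convergence then gives $\int g_s\,\mathrm dF_1<0$ for large $s$. For such an $s$, take $B=B_s(\theta)$ and $g=g_s$. □

*Proof of Theorem 5.1.* We check the assumptions, bound the second weight from below and then locate the MWLE.

<u>Step 1</u>: *The assumptions.* The set $\Theta$ is closed and the model is identifiable. For every $x$, the density is continuous in $\theta$ and tends to 0 as $\theta\to\infty$. Both populations have continuous distributions on $(0,1)$, where $\log f(x|\theta_0)=0$.

For $0<x<1$, the function $\theta\mapsto\log(\theta x^{\theta-1})$ is concave with its maximum at $1/|\log x|$. The supremum of $f(x|\cdot)$ over a subinterval of $\Theta$ is thus its value at the point of the closed interval nearest to $1/|\log x|$. Consequently, $f(x|\theta_0)$ and all of Wald's envelopes are continuous in $x$ outside $\{0,1\}$.

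Finally, $ue^{-u}\le1$ with $u=\theta|\log x|$ gives

$$f(x|\theta)\le\frac1{x|\log x|}\le\frac1{x(1-x)},\qquad0<x<1,$$

and the logarithm of the right side is $F_1$-integrable. This verifies all the assumptions claimed.

<u>Step 2</u>: *The weight.* Almost surely, $X_{21}$ lies inside the range of the first sample for all large $k$, so the second sample survives the preprocessing. With $t=\lambda_2$, criterion (1) reads $Dt^2+b(1-t)^2+vt^2$, where for $k\ge2$,

$$D=\int(\hat F_{1k}-\hat F_{2k})^2\,\mathrm d\hat F_{1k}\le1,\qquad b=\frac1{k^2}\sum_{j=1}^k\frac jk\Big(1-\frac jk\Big)=\frac{k^2-1}{6k^3}\ge\frac1{8k},$$

$$v=\frac1{4k}\int\hat F_{2k}(1-\hat F_{2k})\,\mathrm d\hat F_{1k}\le\frac1{16k}.$$

Its minimizer is $b/(D+b+v)\ge1/(16k)$. If the weights in the variance term are not squared, the criterion is $Dt^2+b(1-t)+vt$, whose derivative is at most $2t-1/(16k)$. In both cases, $\mu_{2k}\ge1/(32k)$.

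<u>Step 3</u>: *The estimate.* The probabilities $P(\min_{j\le k}U_j>k^{-3/4})\le\exp(-k^{1/4})$ are summable. By the Borel–Cantelli lemma, almost surely $\max_{j\le k}|\log X_{2j}|\ge k^{9/4}$ for all large $k$. For such $k$,

$$S_k=\int|\log x|\,\mathrm d\hat G_k(x)\ge\frac1{32k}\cdot\frac{k^{9/4}}{4k}=\frac{k^{1/4}}{128},$$

so $S_k\to\infty$. Once $S_k>2$, the function $k^{-1}\log L_k(\theta)=\log\theta-(\theta-1)S_k$ is strictly decreasing on $[1/2,\infty)$, and the MWLE equals $1/2$. □
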